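# A Square-Root Law, up to Logarithms, for the Width of Active Membership Inference under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Vu et al. (2024) showed that a dishonest federated server can infer membership in unprotected $d$-dimensional data with two fully connected layers of width $2d$. We study how far this width can be reduced when the client perturbs its $n$ i.i.d. records at the input of the trainable module and the server knows the data distribution and the mechanism.

Under Gaussian noise, for every distribution and dimension, two layers of width $O_\delta(\sqrt n)$ come within $\delta$ of the advantage of a server that sees the whole noisy batch. This needs only a mild condition on the loss. For worst-case distributions the bound is optimal up to a factor $O(\log^2 n)$, among all models that read the data only through their first linear layer. The lower bound also applies to width times the number of adaptive rounds on the same noisy batch. In terms of dimension, no width $d^{1-\gamma}$ with fixed $\gamma>0$ suffices for all distributions and batch sizes. For arbitrary locally private mechanisms, the worst-case width is $\Theta(n)$.

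## 1 INTRODUCTION

Federated learning (FL) with large language models often freezes a pretrained encoder and trains a small module on its embeddings. Vu et al. (2024) asked whether such reduced updates make clients safer. They gave an active membership inference (AMI) attack with two fully connected (FC) layers that has advantage 1 on unprotected data. Its first layer has $2d$ neurons, where $d$ is the dimension of the target. They evaluated noisy data only experimentally.

This leaves open whether a narrow first layer protects a client who also adds noise. Narrowness alone does not, since two neurons detect an exact target in a finite dictionary (Remark 3). With noise, the server can still reconstruct most of the batch using a number of neurons proportional to the batch size $n$ (Fowl et al., 2022) and then run the best test. We know of no earlier two-layer attack that approaches the optimal advantage on every distribution with fewer neurons.

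We locate the answer between these extremes. Throughout, records are i.i.d., and the server knows their distribution and the mechanism. The attack assumes a loss with nonzero derivative. The lower bounds assume that no path bypasses the first layer and that the batch is perturbed once. Our contributions are as follows:

- For Gaussian noise and other log-linear mechanisms, one round with two FC layers of width $O_\delta(\sqrt n)$ achieves the optimal advantage up to $\delta$, on every distribution (Theorem 1).
- For Gaussian noise, there are distributions on which width $2d$ gives advantage near 1, but width $r$ over $R$ adaptive rounds gives advantage near 0 unless $rR=\Omega(\sqrt n/\log^2 n)$. Later layers may be arbitrary. The same construction shows that the exponent 1 in the width $2d$ cannot be lowered (Theorem 2).
- For a specially designed locally private mechanism, width $\Omega(\min\{d,n\})$ is necessary (Theorem 3). The square-root saving therefore depends on the form of the noise.

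**Organization.** Sect. 2 covers background and related work, and Sect. 3 the threat model. Sect. 4 presents the attack and Sect. 5 the lower bounds. Sect. 6 concludes. Proofs are in the appendix.

## 2 BACKGROUND, RELATED WORKS, AND NOTATIONS

**Local perturbation.** A mechanism maps a record $x$ to a random *report* in $\mathbb R^d$ with law $P_x$. We assume that $P_x$ has a density $f_x$, with respect to either Lebesgue measure or counting measure on a fixed finite set. The mechanism is $\varepsilon$-locally differentially private ($\varepsilon$-LDP) if $f_x\le e^\varepsilon f_{x'}$ for all $x,x'$.

**Definition 1.** A mechanism is *log-linear* if $f_x(y)=f_*(y)\exp(\langle w_x,y\rangle+c_x)$ for some function $f_*$, vectors $w_x$ and scalars $c_x$.

The Gaussian mechanism $N(x,\Sigma)$ with $\Sigma\succ0$ is log-linear. So is symbol-wise randomized response when its output is fed to the model in one-hot form. A nonlinear encoder placed after the noise need not preserve this property.

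**Related works.** Pichler et al. (2022) and Vu et al. (2024) build ReLU neurons that fire only near a target. T. Nguyen et al. (2023) train such a neuron against LDP noise and give a certification condition, without bounding the width required. Q. Nguyen et al. (2025) analyze the width-$2d$ attack under LDP, in terms of the probability that a report leaves a small $\ell_1$ ball.

Fowl et al. (2022) recover inputs by sorting them into bins along a linear feature, and Wen et al. (2022) suppress the gradients of unwanted inputs. Diana et al. (2025) prove limits for reconstruction attacks that isolate inputs with single neurons. Our lower bounds hold for every choice of weights and every decoder.

**Borrowed tools.** Our attack combines the bins of Fowl et al. with the random-coding estimate of Shannon (1957). Our lower bounds use the matrix–vector query model, in which Sun et al. (2019) studied noiseless column detection. Lemma 2 is a standard Gaussian conditioning argument (see Simchowitz et al., 2018). Computing the divergence under the null hypothesis, as in Lemma 3, follows Arias-Castro et al. (2013). Our hard distribution is inspired by the points-and-lines example for witness sets of Kushilevitz et al. (1996).

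**Notations.** The data distribution is $\mathcal D$. The report of a random record has law $Q$ and density $f=\mathbb E_{X\sim\mathcal D}f_X$, and we set $L_x=f_x/f$. Norms are Euclidean and logarithms are natural. For an orthogonal projection $\Pi$, we write $\Pi^\perp$ for the complementary projection. We use the convention $\mathrm{ReLU}'(0)=0$.

## 3 THE THREAT MODEL

### 3.1 The AMI Game with Local Noise

Draw $T,X_1,\dots,X_n$ independently from $\mathcal D$, together with a uniform bit $b$ and a uniform index $I\in[n]$. If $b=1$, replace $X_I$ by $T$. The client draws independent reports $Y_i\sim P_{X_i}$, which form the columns of $Y\in\mathbb R^{d\times n}$.

The server knows $\mathcal D$, the mechanism, $n$ and $T$. It receives gradients computed on $Y$ and outputs a bit $b'$. Its advantage is
$$\mathbf{Adv}=\Pr\nolimits_1[b'=1]-\Pr\nolimits_0[b'=1],$$
where the subscript is the value of $b$.

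Let $\mathbf{Opt}$ be the largest advantage of a test that sees $(T,Y)$ directly. No server can exceed it. Given $T$, the likelihood ratio of $Y$ is
$$S=\frac1n\sum_{i=1}^nL_T(Y_i),\qquad\text{so}\qquad \mathbf{Opt}=\mathbb E_0(S-1)_+ .\tag{1}$$

**Remark 1 (Distinct records).** Vu et al. resample to avoid repeated records. The two games can be coupled to agree when no repetition occurs, so advantages differ by at most $n^2\max_x\mathcal D(\{x\})$. Both of our lower bounds transfer to their version (Appx. B.4).

### 3.2 Adversaries of Bounded Width

**Definition 2.** An adversary has *width $r$ and $R$ rounds* if it repeats the following $R$ times, on the same $Y$. It chooses $W\in\mathbb R^{r\times d}$, further parameters $\phi$, and a model whose batch loss has the form $\Psi(WY,\phi)$. It then receives the exact gradients with respect to $W$ and $\phi$. Its choices may depend on $T$, private coins and earlier rounds.

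The parameters $\phi$ include all biases and later layers, which may have any size and may couple different records.

Our attacks use much less. They take one round and use two FC layers with a single output neuron $z$. The loss is $\sum_i\psi(z(Y_i))$, where $\psi$ is known, continuously differentiable near 0, and satisfies $\psi'(0)\ne0$. We call these *two-layer adversaries*.

**Remark 2 (Scope).** Definition 2 describes a trainable head on a frozen encoder. A layer of width $r$ shared across $l$ tokens counts as width $rl$. A residual or parallel path that carries $Y$ around $W$ is not covered.

## 4 A NARROW MEMBERSHIP INFERENCE ATTACK

The adversary $\mathcal A_{M,B}$ has integer parameters $M\ge0$ and $B\ge1$. If $M\ge1$, the mechanism must be log-linear.

*The gate.* Draw independent decoys $X'_1,\dots,X'_M\sim\mathcal D$. The log-likelihood ratio of decoy $j$ against the target is the affine function
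$$a_j(y)=\langle w_{X'_j}-w_T,y\rangle+c_{X'_j}-c_T .$$
Define the gate
$$G=\Big\{y:\ \sum_{j=1}^M\mathrm{ReLU}(a_j(y)+1)<1\Big\}.$$

*The bins.* Choose a vector $u$ and thresholds $-\infty=t_0<t_1<\dots<t_K=\infty$ with $K\le2B$. The bins are the sets $G\cap\{t_j<\langle u,y\rangle\le t_{j+1}\}$. We arrange that each bin either has $Q$-mass at most $Q(G)/B$ or contains only one possible report. A bin of the second kind is called *pure*.

*The network.* The first layer contains the $M$ gate neurons $\mathrm{ReLU}(a_j+1)$. For each $0\le j<K$, it also contains two identical neurons $o_j$ and $o'_j$ computing $\mathrm{ReLU}(\langle u,y\rangle-t_j)$. For $j=0$, these instead have zero weights and bias 1. The width is at most $M+4B$. For a small $\eta>0$, the second layer computes
$$z=\mathrm{ReLU}\Big(\eta-\eta\sum_{j=1}^M\mathrm{ReLU}(a_j+1)+\eta\sum_{j=0}^{K-1}(o_j-o'_j)\Big).\tag{2}$$

*The guess.* A report in $G$ is *recovered* if its bin is pure or contains no other report. The gradient reveals the recovered reports with their multiplicities. The server outputs 1 exactly when
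$$\widehat S:=\frac1n\sum_{i\text{ recovered}}L_T(Y_i)+P_T(G^c)>1 .$$

**Attack strategy.** The gate admits a report only if the target explains it better than every decoy. By symmetry, at most about $n/(M+1)$ unrelated reports pass, while reports with $L_T\gg M$ are rarely lost. The duplicated neurons cancel in the forward pass, but their separate gradients read out the survivors. Filtering costs $M$ neurons and reading costs about $n/M$, so the costs balance at $\sqrt n$.

**Attack advantage.**

**Lemma 1.** *For every $\mathcal D$,*
$$\mathbf{Adv}(\mathcal A_{M,B})\ \ge\ \mathbf{Opt}-\frac{n}{(M+1)B}-\sqrt{\frac{eM}{n}} .$$
(Proof in Appx. A.)

Taking $M=B=\lceil\sqrt{2n/\delta}\,\rceil$, or $M=0$ and $B=\lceil n/\delta\rceil$, gives the following.

**Theorem 1.** *Let $\delta\in(0,1)$ and let $n$ be sufficiently large in terms of $\delta$ alone. For every dimension, distribution and log-linear mechanism, there is a two-layer adversary of width at most $5\lceil\sqrt{2n/\delta}\,\rceil$ with $\mathbf{Adv}\ge\mathbf{Opt}-\delta$. For an arbitrary mechanism and any $n$, width $4\lceil n/\delta\rceil$ suffices.*

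The gate needs only $M$ samples from $\mathcal D$. The thresholds and the guess use full knowledge of $\mathcal D$, and we make no running-time claim for them.

**Remark 3 (No noise).** For a finite dictionary, choose $u$ with $\langle u,x-T\rangle\neq0$ for all $x\ne T$. For small $\tau>0$, the neuron $\mathrm{ReLU}(\tau-|\langle u,y-T\rangle|)$ fires only at $T$, and it needs width 2. This is essentially the one-shot construction of Fowl et al. (2022).

## 5 LOWER BOUNDS ON THE WIDTH

### 5.1 Gradients as Queries

A *left query* $u$ returns $Y^\top u$, and a *right query* $a$ returns $Ya$. The gradient with respect to $\phi$ is a function of $WY$. The gradient with respect to $W$ is $\Gamma Y^\top$, where $\Gamma\in\mathbb R^{r\times n}$ is also a function of $WY$. Hence $q=rR$ adaptive queries on each side simulate any adversary of width $r$ with $R$ rounds.

By Gram–Schmidt, we may take the queries on each side to be orthonormal. Let $\Pi_L$ and $\Pi_R$ project onto their spans. The *leverage* of record $i$ is $\ell_i=\sum_t a_{t,i}^2$, where $a_t$ ranges over the right queries. It satisfies
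$$\sum_{i=1}^n\ell_i\le q.\tag{3}$$

**Lemma 2.** *Let $Y=X+Z$, where $X$ is fixed and $Z$ has independent $N(0,1)$ entries. Consider a deterministic query algorithm.*

*(a) Given the transcript at any step, $\Pi_L^\perp Z\Pi_R^\perp$ is distributed as $\Pi_L^\perp Z'\Pi_R^\perp$, where $Z'$ is an independent copy of $Z$.*

*(b) The transcript can be simulated, without knowing $X$, by putting the same queries to an oracle that returns $X^\top u+\xi$ or $Xa+\xi$. Here $\xi$ is a fresh standard Gaussian vector each time.*

(Proof in Appx. B.1.)

### 5.2 Gaussian Noise

Fix an integer $k\ge1$ and $\delta\in(0,1/20)$. Set
$$N=\lceil(n/\delta)^{1/k}\rceil,\qquad d=kN,\qquad p=n^{-1/(k+1)},\qquad\rho^2=18\log(2nd/\delta).$$
Divide the coordinates into $k$ blocks of size $N$. The distribution $\mathcal D$ generates two types of record.

- With probability $1-\delta$, the record is *plain*. One uniformly chosen coordinate in each block equals $\rho$, and the rest are 0.
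- With probability $\delta$, it is a *cover* record. Its coordinates independently equal $\rho$, $-\rho$ and $0$ with probabilities $p/2$, $p/2$ and $1-p$.

On the order of $1/p$ cover records agree with a plain target on its whole support. A left query exposes the extra spikes of only about a $p$ fraction of them. By (3), right queries can examine only a few of them closely. The next lemma shows that combining the two kinds of query adaptively gains little.

**Lemma 3.** *Let $d\ge2$, $p\le1/2$, $0<\theta\le1$ and $\theta\rho^2\log(2d)\le1$. Let $s\in\mathbb R^d$ have independent coordinates, each either identically zero or distributed as a coordinate of a cover record. Suppose a randomized algorithm adaptively takes*

- *at most $q$ scalar measurements $\langle u_t,s\rangle+\xi_t$, with orthonormal $u_t$, and*
- *finitely many vector measurements $\alpha_ts+\xi'_t$, with $\sum_t\alpha_t^2\le\theta$,*

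*where all noises are independent and standard Gaussian. Then its transcript is within total variation distance*
$$\tfrac32\sqrt{dp^2\theta\rho^4+qp\rho^2}$$
*of its transcript for $s=0$.* (Proof in Appx. B.2.)

**Theorem 2.** *Fix $k\ge1$ and $\delta\in(0,1/20)$. There is $c=c(k,\delta)>0$ such that the following hold for all sufficiently large $n$, with the distribution above in dimension $d=\Theta(n^{1/k})$ and the mechanism $N(x,I_d)$.*

*(i) A two-layer adversary of width $2d$ has advantage at least $1-4\delta$.*

*(ii) Every adversary of width $r$ with $R$ rounds has advantage at most $6\delta$ whenever*
$$rR\le c\,\frac{n^{1/(k+1)}}{\log^2n}.$$

(Proof in Appx. B.3.)

For $k=1$, this matches Theorem 1 up to a factor $O(\log^2n)$. For general $k$, the bound has order $d^{\,k/(k+1)}/\log^2d$. Thus for any fixed $\gamma>0$, width $d^{1-\gamma}$ fails on some distribution with $n$ polynomial in $d$, although width $2d$ succeeds.

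### 5.3 Arbitrary Mechanisms

Theorem 1 cannot give square-root width for all mechanisms. The example below encodes a randomized response in the fine digits of a Gaussian vector's norm. It is designed for the proof and is not proposed as a practical defense.

**Theorem 3.** *For all $n,d\ge1$ and $\delta\in(0,1/2)$, there are a finitely supported $\mathcal D$ and an $\varepsilon$-LDP mechanism with reports in $\mathbb R^d$ and $\varepsilon=O(\log(n/\delta))$, such that $\mathbf{Opt}\ge1-2\delta$ and every adversary of width $r$ with $R$ rounds and $rR<d$ satisfies*
$$\mathbf{Adv}\le \frac{rR}{n}+\delta .$$
(Proof in Appx. C.)

For $d>n$, this matches the last statement of Theorem 1 up to a factor depending only on $\delta$.

## 6 CONCLUSION

Under Gaussian input noise, the worst-case first-layer width needed for near-optimal AMI is $\sqrt n$ up to logarithmic factors. Above that order, a bottleneck gives essentially no protection beyond the noise against an informed server. Sufficiently far below it, a bottleneck can defeat every server on data for which the noise alone offers almost no protection.

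The results are asymptotic, and the lower bounds concern worst-case distributions, so they do not certify any particular deployment. Removing the factor $\log^2n$, determining the joint dependence on $n$ and $d$, and handling frozen residual paths remain open.

# APPENDIX

## A Proof of Lemma 1 on the Advantage of $\mathcal A_{M,B}$

**The bins exist.** If $Q(G)=0$, use one bin. Otherwise, consider the quantiles of $\langle u,y\rangle$ under $Q(\cdot\mid G)$ at levels $1/B,\dots,(B-1)/B$.

In the Lebesgue case, take any $u\ne0$ and use these quantiles as thresholds. In the finite case, choose $u$ so that $\langle u,\cdot\rangle$ is injective on the possible reports. Give each quantile point its own pure bin. Each of the at most $B$ remaining intervals has mass at most $Q(G)/B$. In both cases $K\le2B$.

**Recovery.** The last sum in (2) vanishes identically. So $0\le z\le\eta$, and $z>0$ exactly on $G$. Put $\chi_i=\psi'(z(Y_i))/\psi'(0)$, and choose $\eta$ small enough that $|\chi_i-1|\le1/(3n)$ always holds. The gradient with respect to the weights and bias of $o_j$ is
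$$\eta\psi'(0)\sum_{i:\ Y_i\in G,\ \langle u,Y_i\rangle>t_j}\chi_i\,(Y_i,1).$$
Successive differences give $\sum\chi_i(Y_i,1)$ over each bin. Rounding the last coordinate gives the number of reports in the bin. If that number is 1, or if the bin is pure and nonempty, dividing by the last coordinate gives the report. Hence the server can compute $\widehat S$.

**Two properties of the gate.** If $y\in G$, then $a_j(y)<0$ for every $j$. For fixed $y$, the variables $T,X'_1,\dots,X'_M$ are exchangeable, and at most one of them strictly maximizes $\langle w_x,y\rangle+c_x$. Integrating over $y\sim Q$ gives
$$\mathbb E\,Q(G)\le\frac1{M+1}.\tag{4}$$

If $y\notin G$, then $a_j(y)>-1$ for some $j$. For fixed $T$ and $y$ with $f(y)>0$, we have $\mathbb E e^{a_j(y)}=1/L_T(y)$. Markov's inequality and a union bound give $\Pr[y\notin G\mid T]\le eM/L_T(y)$. Therefore
$$\mathbb E\int_{G^c}L_T^2\,dQ\le eM\,\mathbb E\int L_T\,dQ=eM.\tag{5}$$
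When $M=0$, we have $G=\mathbb R^d$, so (4) and (5) hold for any mechanism.

**The advantage.** By (1), $\mathbf{Adv}=\mathbb E_0[(S-1)\mathbf 1\{\widehat S>1\}]$. Whenever the tests $S>1$ and $\widehat S>1$ disagree, $|S-1|\le|S-\widehat S|$. Hence
$$\mathbf{Opt}-\mathbf{Adv}\le\mathbb E_0|S-\widehat S|.$$
Write $S-\widehat S=E_1+E_2$, where
$$E_1=\frac1n\sum_{i:\ Y_i\in G\text{ unrecovered}}L_T(Y_i),\qquad E_2=\frac1n\sum_{i=1}^n\Big(L_T(Y_i)\mathbf 1\{Y_i\notin G\}-P_T(G^c)\Big).$$

Under $b=0$, given $T$ and the decoys, the reports are i.i.d. with law $Q$. Given also $Y_i=y\in G$, report $i$ is unrecovered with probability at most $nQ(G)/B$. Since $\int L_T\,dQ=1$, inequality (4) yields
$$\mathbb E_0E_1\le \frac{n}{(M+1)B}.$$

The summands of $E_2$ are conditionally independent and centered. So (5) yields $\mathbb E_0E_2^2\le eM/n$, and thus $\mathbb E_0|E_2|\le\sqrt{eM/n}$. Adding the two bounds proves the lemma. ∎

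## B The Gaussian Lower Bound

### B.1 Proof of Lemma 2

We argue by induction on the number of queries. The transcript determines $\Pi_LY$ and $Y\Pi_R$. Let $u$ be a new left query, so that $\|u\|=1$ and $\Pi_Lu=0$. The part $\Pi_RY^\top u$ of its answer is already known. The rest is
$$\Pi_R^\perp X^\top u+(\Pi_L^\perp Z\Pi_R^\perp)^\top u .$$

By the induction hypothesis, the second term is conditionally $N(0,\Pi_R^\perp)$. It is independent of $(\Pi_L^\perp-uu^\top)Z\Pi_R^\perp$, because the two are orthogonal components of a standard Gaussian. This proves (a) for the next step.

The displayed vector has the same conditional law as $\Pi_R^\perp(X^\top u+\xi)$, which proves (b). Right queries are symmetric. ∎

### B.2 Proof of Lemma 3

**Step 1: one observation replaces all vector measurements.** Let $w(t)=ts+\mathsf B(t)$, where $\mathsf B$ is an independent standard Brownian motion in $\mathbb R^d$. Put $\tau_t=\sum_{j\le t}\alpha_j^2$. Answer the $t$-th vector measurement by
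$$\frac{w(\tau_t)-w(\tau_{t-1})}{\alpha_t},$$
or by fresh noise if $\alpha_t=0$. Since $\alpha_t$ is determined by the past, the strong Markov property shows that these answers have the required conditional laws.

Given $w(\theta)$, the path on $[0,\theta]$ is a Brownian bridge whose law does not depend on $s$. The algorithm can therefore generate all vector measurements from private coins and the single vector
$$g=w(\theta)/\sqrt\theta\ \sim\ N(\sqrt\theta\,s,\ I_d).$$

From now on, it receives $g$ first and then takes only scalar measurements. Let $\mathbb P_0$ be the law of its view when $s=0$, and $\overline{\mathbb P}$ the law when $s$ is random. We bound $\mathrm{KL}(\mathbb P_0\|\overline{\mathbb P})$ by the chain rule. All expectations over $g$ below are under $N(0,I_d)$.

**Step 2: the divergence due to $g$.** Put $\kappa=\rho\sqrt\theta$, so that $\kappa\le\min\{1,\rho\}$. Coordinates of $s$ that are identically zero contribute nothing. Any other coordinate has likelihood ratio
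$$\lambda_j=1-p+pe^{-\kappa^2/2}\cosh(\kappa g_j)\ge\tfrac12 .$$
It satisfies $\mathbb E\lambda_j=1$ and $\mathbb E(\lambda_j-1)^2=p^2(\cosh(\kappa^2)-1)\le p^2\kappa^4$. Since
$$-\log\lambda\le\frac1\lambda-1=(1-\lambda)+\frac{(1-\lambda)^2}{\lambda},$$
the divergence due to $g$ is at most $2dp^2\kappa^4$.

**Step 3: the divergence due to scalar measurements.** Under $\overline{\mathbb P}$, the posterior $\nu_g$ of $s$ given $g$ is a product measure. Its coordinate means and second moments are either zero or
$$m_j=\frac{p\rho\,e^{-\kappa^2/2}\sinh(\kappa g_j)}{\lambda_j},\qquad v_j=\frac{p\rho^2e^{-\kappa^2/2}\cosh(\kappa g_j)}{\lambda_j}.$$

Fix $g$ and a vector $s$. By the chain rule, the divergence from the remaining run with signal 0 to the remaining run with signal $s$ is
$$\tfrac12\,\mathbb E_0\Big[\sum_t\langle u_t,s\rangle^2\ \Big|\ g\Big].$$
In this expectation the $u_t$ are generated with signal 0, so their law does not depend on $s$. For any orthonormal family of at most $q$ vectors,
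$$\int\sum_t\langle u_t,s\rangle^2\,d\nu_g(s)\le\|m\|^2+q\max_jv_j .$$
By convexity of KL in its second argument, the conditional divergence given $g$ is at most $\frac12(\|m\|^2+q\max_jv_j)$.

For the first term,
$$\mathbb E\,m_j^2\le4p^2\rho^2\sinh(\kappa^2)\le5p^2\rho^2\kappa^2 .$$
For the second, put $\beta=\log(2d)\ge1$. Jensen's inequality and the hypothesis $\beta\kappa^2\le1$ give
$$\mathbb E\,e^{\kappa\max_j|g_j|}\le\big(2d\,e^{\beta^2\kappa^2/2}\big)^{1/\beta}\le e^{3/2}.$$
Hence $\mathbb E\max_jv_j\le2e^{3/2}p\rho^2\le9p\rho^2$.

**Step 4: conclusion.** Adding the contributions and using $\kappa\le\rho$,
$$\mathrm{KL}(\mathbb P_0\|\overline{\mathbb P})\le2dp^2\kappa^4+\tfrac52dp^2\rho^2\kappa^2+\tfrac92qp\rho^2\le\tfrac92\big(dp^2\theta\rho^4+qp\rho^2\big).$$
Pinsker's inequality completes the proof. ∎

### B.3 Proof of Theorem 2

**Part (i).** Use the network of Vu et al. with shifted biases:
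$$z(y)=\eta\,\mathrm{ReLU}\Big(\frac\rho3-\sum_{j=1}^d\sum_{\pm}\mathrm{ReLU}\big(\pm(y_j-T_j)-\tfrac\rho3\big)\Big).$$
For small $\eta$, the gradient of the output bias is nonzero exactly when some report activates $z$. The server outputs 1 in that case.

Except with probability at most $2nd\,e^{-\rho^2/18}=\delta$, every noise entry has absolute value less than $\rho/3$. Distinct records differ by at least $\rho$ in some coordinate. So on this event, $z(Y_i)>0$ if and only if $X_i=T$.

Each atom of $\mathcal D$ has mass at most $N^{-k}+e^{-pd}$. Since $pd\ge n^{1/(k(k+1))}$, this is at most $2\delta/n$ for large $n$. The true positive rate is therefore at least $1-\delta$, and the false positive rate at most $3\delta$.

**Part (ii).** Set
$$\theta=\frac{\delta^3}{2k\rho^4},\qquad\pi=\delta(p/2)^k,\qquad\text{so that}\qquad n\pi=\frac{\delta}{2^kp}.$$
Since $\rho^2=O_{k,\delta}(\log n)$, we can choose $c$ so that the hypothesis on $q=rR$ implies
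$$q\le\delta\theta n\pi=\frac{\delta^5}{k2^{k+1}\rho^4p}.\tag{6}$$

We have $d\le2kn^{1/k}/\delta$ and $p^2\le n^{-1/k}$, so $dp^2\le2k/\delta$. Together with (6), this gives
$$dp^2\theta\rho^4\le\delta^2,\qquad qp\rho^2\le\delta^2.\tag{7}$$
Also $\theta\rho^2\log(2d)\le\theta\rho^4\le1$. Thus Lemma 3 applies for large $n$.

The target is generated as a cover record with probability $\delta$, which contributes at most $\delta$ to the advantage. Now fix a plain target $T$ and the adversary's coins. Call a record a *look-alike* if it was generated as a cover record and agrees with $T$ on the support of $T$. A random record is a look-alike with probability $\pi$.

Introduce a hybrid experiment $\Pr_*$. In it, $X_I$ is drawn conditionally on being a look-alike, and the other records are i.i.d. from $\mathcal D$. Record types and $I$ are part of the sample space. On that space, $\Pr_*$ has density
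$$\mathbf 1\{X_I\text{ is a look-alike}\}/\pi\tag{8}$$
with respect to $\Pr_0$. Under $\Pr_0$, the index $I$ is independent of everything else.

*Step 1: one extra look-alike is hard to notice.* Let $C$ be the number of look-alikes, which is $\mathrm{Bin}(n,\pi)$ under $\Pr_0$. Averaging (8) over $I$ gives the density $C/(n\pi)$. Hence, for large $n$,
$$\Pr\nolimits_*[b'=1]-\Pr\nolimits_0[b'=1]\le\frac12\,\mathbb E_0\Big|\frac C{n\pi}-1\Big|\le\frac1{2\sqrt{n\pi}}\le\delta.\tag{9}$$

*Step 2: the extra look-alike has small leverage.* By (3), at most $q/\theta$ records have final leverage above $\theta$. By (8) and (6),
$$\Pr\nolimits_*[\ell_I>\theta]\le\frac1\pi\Pr\nolimits_0[\ell_I>\theta]\le\frac q{\theta n\pi}\le\delta.\tag{10}$$

*Step 3: with small leverage, it resembles the target.* Consider the run that aborts just before any right query that would make $\ell_I$ exceed $\theta$. Condition on $I$ and the other records, whose joint law is the same under $\Pr_*$ and $\Pr_1$. Let $X^\circ$ be the record matrix with $T$ in column $I$.

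In both experiments the record matrix is $X^\circ+se_I^\top$. Under $\Pr_1$ we have $s=0$. Under $\Pr_*$, the vector $s$ is zero on the support of $T$ and has independent cover coordinates elsewhere.

By Lemma 2(b), the run can be simulated from answers of the form
$$(X^{\circ})^\top u+\langle u,s\rangle e_I+\xi\qquad\text{and}\qquad X^\circ a+a_Is+\xi .$$
Since $X^\circ$ and $I$ are fixed, these can be generated from the two kinds of measurement in Lemma 3. The abort rule ensures $\sum_t a_{t,I}^2\le\theta$. By (7), the two stopped transcripts are within total variation distance $\frac32\sqrt2\,\delta\le3\delta$. Averaging over the conditioning and using (10),
$$\Pr\nolimits_1[b'=1]\le\Pr\nolimits_1[\text{abort or output }1]\le\Pr\nolimits_*[\text{abort or output }1]+3\delta\le\Pr\nolimits_*[b'=1]+4\delta .$$

With (9), the advantage for a plain target is at most $5\delta$. The total advantage is at most $6\delta$. ∎

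### B.4 The Game with Distinct Records

In Theorem 2, add an independent shift $\zeta e_1$ to each draw from $\mathcal D$, where $\zeta$ is uniform on $\lceil n^2/\delta\rceil$ distinct values in $[0,\delta/n]$. Every atom now has mass at most $\delta/n^2$.

Given the shifted target, the law of $Y$ under either hypothesis changes by at most $\delta/2$ in total variation. This is because $N(0,1)$ and $N(\zeta,1)$ are within $\zeta/2$, and there are $n$ reports. In the unshifted game, the target's shift is just an independent coin. By Remark 1, Theorem 2 therefore holds with distinct records, with $1-6\delta$ in (i) and $8\delta$ in (ii).

The distribution in Theorem 3 already has atoms of mass at most $\delta/n^2$. Its bounds change by at most $\delta$.

## C Proof of Theorem 3 on Arbitrary Mechanisms

**The mechanism.** Let $V=\lceil n^2/\delta\rceil$, and let $\mathcal D$ be uniform on $\mathbb Z_V$. Let $\varphi$ be the density of $N(0,I_d)$ and $F$ the distribution function of $\chi^2_d$. For a positive integer $\omega$, define
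$$h(y)=\big\lfloor\omega VF(\|y\|^2)\big\rfloor\bmod V,\qquad f_x(y)=\varphi(y)\big(\delta+(1-\delta)V\mathbf 1\{h(y)=x\}\big).$$
Under $\varphi$, the value $h(y)$ is exactly uniform. So $f_x$ is a density, $Q=N(0,I_d)$, and the mechanism is $\log(V/\delta)$-LDP.

Consider the test that checks whether $h(Y_i)=T$ for some $i$. Its true positive rate is at least $1-\delta$, and its false positive rate is at most $n/V\le\delta$. Hence $\mathbf{Opt}\ge1-2\delta$.

**The choice of $\omega$.** Put $\gamma=\delta/4$ and consider the compact set
$$\mathcal K=\{(a,\mu,\sigma):\ a\ge0,\ a+\mu^2\le d/\gamma,\ \sqrt\gamma\le\sigma\le1\}.$$
For $\xi\sim N(0,1)$ and parameters in $\mathcal K$, the variable $U=F(a+(\mu+\sigma\xi)^2)$ has a density on $[0,1]$. This density depends continuously in $L^1$ on $(a,\mu,\sigma)$. Indeed, nondegenerate Gaussians vary continuously in total variation, translation is continuous in $L^1$, and applying a fixed map cannot increase total variation distance. These densities thus form a compact subset of $L^1[0,1]$.

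For each $x\in\mathbb Z_V$, consider the functional
$$g\mapsto\int_0^1g(t)\big(V\mathbf 1\{\lfloor\omega Vt\rfloor\equiv x \bmod V\}-1\big)\,dt .$$
It has norm at most $V$ on $L^1[0,1]$, and it tends to 0 on indicators of intervals as $\omega\to\infty$. Step functions are dense, so it tends to 0 uniformly on compact sets. Fix $\omega$ such that
$$V\Pr\big[\lfloor\omega VU\rfloor\equiv x\bmod V\big]\ge1-\gamma\qquad\text{for all }x\text{ and all }(a,\mu,\sigma)\in\mathcal K.\tag{11}$$
This choice does not depend on the adversary.

**The bound.** We may assume $q=rR\le n$. Fix $T$ and the adversary's coins, and let $\tau$ be the query transcript. By (1), its likelihood ratio is $\mathbb E_0[S\mid\tau]$. By convexity, the conditional advantage is at most
$$\mathbb E_0\big(1-\mathbb E_0[S\mid\tau]\big)_+\le\frac1n\sum_{i=1}^n\mathbb E_0\big(1-\mathbb E_0[L_T(Y_i)\mid\tau]\big)_+ .\tag{12}$$

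Under $b=0$, the matrix $Y$ is standard Gaussian. By Lemma 2(a), given $\tau$, the column $Y_i$ has law $N(m_i,(1-\ell_i)\Pi_L^\perp)$ for some $m_i$ determined by $\tau$. Since $q<d$, we can choose a unit vector $w$ in the range of $\Pi_L^\perp$ as a function of $\tau$. Put
$$Y'_i=Y_i-\langle w,Y_i\rangle w,\qquad a=\|Y'_i\|^2,\qquad\mu=\langle w,m_i\rangle,\qquad\sigma=\sqrt{1-\ell_i}.$$
Given $(\tau,Y'_i)$, the variable $\|Y_i\|^2$ is distributed as $a+(\mu+\sigma\xi)^2$. Moreover $\mathbb E_0(a+\mu^2)\le\mathbb E_0\|Y_i\|^2=d$. So $a+\mu^2>d/\gamma$ has probability at most $\gamma$.

When $(a,\mu,\sigma)\in\mathcal K$, inequality (11) gives $\mathbb E_0[L_T(Y_i)\mid\tau,Y'_i]\ge1-\gamma$. This conditional expectation is always nonnegative. By Jensen's inequality, the $i$-th summand in (12) is therefore at most $\Pr_0[\ell_i>1-\gamma]+2\gamma$. Finally, (3) gives
$$\mathbf{Adv}\le\frac q{(1-\gamma)n}+2\gamma\le\frac qn+4\gamma=\frac{rR}n+\delta .\qquad∎$$
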